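\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HL}{\mathrm{HL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Robustness of optimal transport rank estimators:\\ exact breakdown point and dimension-free maximum bias}
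\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-3em}

\begin{abstract}
Gonz\'alez-Sanz and Avella Medina (2026) showed that, for general convex costs, a transport-based quantile breaks down at the Tukey depth of its index. In high dimension this depth is exponentially small at most indices. We prove that estimators built from transport-based ranks do not inherit this weakness. Our object is the Hodges--Lehmann estimator defined by optimal transport signed ranks. With the quadratic cost and the Gaussian reference measure, it minimizes a convex function and is fully efficient at every Gaussian model. We show that its maximum bias curve at the standard Gaussian distribution is \emph{exactly the same in every dimension}. At an arbitrary centrally symmetric distribution, we bound its bias in terms of one univariate marginal, with no dependence on the dimension, at every contamination level below the breakdown point. For the two-sample estimator the same bound holds with no assumption on the distribution. We also compute the breakdown point for general symmetric costs and reference measures. It does not depend on the cost. It equals $0.239\ldots$ for the Gaussian reference, and no reference does better as the dimension tends to infinity.
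\end{abstract}

{\small\noindent\emph{MSC2020 subject classifications. Primary:} 62G35, 62G30. \emph{Secondary:} 49Q22.}

\section{Introduction}

Let $Q$ be a symmetric reference measure on $\R^d$ and let $X$ be a random vector. For $\theta\in\R^d$, let $R_\theta$ be the optimal transport map that sends the symmetrized law of $X-\theta$ to $Q$. We study the solution $\theta$ of
\begin{equation}\label{eq:HL}\tag{HL}
\E\,R_\theta(X-\theta)=0 .
\end{equation}
For $d=1$ this is the R-estimator of \citet{HL63}, with Wilcoxon scores if $Q$ is uniform and normal scores if $Q$ is Gaussian. For $d\ge2$, the vector $R_\theta(X-\theta)$ is the signed rank of \citet{HS23}, a version of the transport ranks of \citet{CGHH17} and \citet{HBCM21}. These ranks give distribution-free tests with high efficiency \citep{DBS21}. They have also been used for estimation in time series \citep{HLL22} and in multiple-output regression \citep{YW24,DJLX26}.

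\citet{R23} raised the question of how robust transport-based procedures are. The answers obtained since then concern the quantile map, which goes from $Q$ to the data. \citet{AG26} and \citet{PP26} found that, for the quadratic cost, its breakdown point at $u$ is the Tukey depth of $u$ under $Q$. \citet{GA26} proved the same for general convex costs. This is reassuring at the center of $Q$, but much less so elsewhere. For the standard Gaussian reference the depth of $u$ is $\Phi(-\|u\|)$, which is about $e^{-d/2}$ at a typical $u$, and by \citet{GA26} a change of cost does not help. Moreover, the influence function of a transport quantile has a pole of order $d-1$ and infinite variance \citep{GSWA26}. As for estimators based on transport ranks, we are not aware of any result on their breakdown point or maximum bias when $d\ge2$.

One could expect them to deteriorate with the dimension too. A single Gaussian rank has norm about $\sqrt d$, and outliers also change the ranks of all the clean observations. Even the spatial median, whose breakdown point is $1/2$, has bias of order $\eps\sqrt d$ under $\eps$-contamination of the standard Gaussian distribution \citep{LRV16}. The standard ways to avoid the factor $\sqrt d$ search for bad directions, as do Tukey's median \citep{CT02,CGR18} and filtering algorithms \citep{DKKLMS18}.

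In this paper we show that \eqref{eq:HL} avoids this factor, although it involves no such search, no trimming and no tuning constant. We prove three main results.
\begin{enumerate}
\item For every even cost in the class of \citet{GA26}, the breakdown point is the smallest breakdown point of the univariate R-estimators whose scores are projections of $Q$ (Theorem~\ref{thm:BP}).
\item For the quadratic cost and the Gaussian reference, the maximum bias at the standard Gaussian distribution on $\R^d$ equals that of the univariate normal scores estimator, for all $d$ and all contamination levels below breakdown (Theorem~\ref{thm:exact}).
\item For the quadratic cost, a dimension-free bias bound holds at every centrally symmetric distribution, without moments or densities. In the two-sample problem, symmetry is not needed either (Theorem~\ref{thm:general}).
\end{enumerate}
The univariate theory \citep[Section~3.4]{HR09} rests on the ordering of the real line, which identifies the worst contamination at once. In its place we use two reductions to dimension one. The first averages the Monge--Amp\`ere equation over hyperplanes. The second restricts the transport potential to lines.

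\section{Main results}

\subsection{Background on transport signed ranks}

Throughout, $Q$ is an absolutely continuous probability measure on $\R^d$ that is invariant under $u\mapsto-u$ and has $\int\|u\|\,dQ<\infty$. We write $\gamma_d$ for the standard Gaussian measure, and $\phi$ and $\Phi$ for the density and the distribution function of $\gamma_1$. The cost is $c(u,y)=h(u-y)$, where $h$ is \emph{even} and satisfies the conditions of \citet{GM96}:
\begin{enumerate}[label={\rm(A\arabic*)}]
\item\label{A1} $h:\R^d\to[0,\infty)$ is strictly convex;
\item\label{A2} for all $r>0$ and $\vartheta\in(0,\pi)$, every $p$ of sufficiently large norm admits a unit vector $z$ such that $h(p+x)\le h(p)$ whenever $\|x\|\cos(\vartheta/2)\le\ip{z}{x}\le r$;
\item\label{A3} $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
\end{enumerate}
Examples are $h(x)=\|x\|^p$ with $p>1$. A set $\Gamma\subset\R^d\times\R^d$ is \emph{$c$-cyclically monotone} if $\sum_i c(u_i,y_i)\le\sum_i c(u_i,y_{\sigma(i)})$ for all finite families $(u_i,y_i)\in\Gamma$ and all permutations $\sigma$. For the quadratic cost $h(x)=\|x\|^2$ we say \emph{cyclically monotone}. In that case there is a proper lower semicontinuous convex function $f$ such that $y\in\partial f(u)$, or equivalently $u\in\partial f^*(y)$, for all $(u,y)\in\Gamma$ \citep[Theorems~23.5 and~24.8]{Rock70}. Here $f^*$ is the convex conjugate.

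\begin{theorem}[\citealp{GM96}]\label{thm:GM}
For every probability measure $M$ on $\R^d$, exactly one coupling $\pi(M)$ of $Q$ and $M$ has $c$-cyclically monotone support. If the optimal transport cost is finite, then $\pi(M)$ is the unique optimal coupling.
\end{theorem}

The letter $S$ always denotes a uniform random sign, independent of all other variables. For a probability measure $F$, let $F_\theta$ be the law of $S(X-\theta)$ with $X\sim F$. Contaminated and empirical distributions may have atoms, so we state \eqref{eq:HL} in terms of couplings.

\begin{definition}
A random vector $V$, defined jointly with $X\sim F$, is a \emph{signed rank of $X$ about $\theta$} if $(SV,S(X-\theta))$ has law $\pi(F_\theta)$. Let $\Psi(\theta;F)$ be the set of the means $\E V$ of all such signed ranks. The \emph{transport Hodges--Lehmann functional} is
\[
\HL(F)=\{\theta\in\R^d:\ 0\in\Psi(\theta;F)\}.
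\]
\end{definition}

If $F$ has a density, then $V=R_\theta(X-\theta)$ and we recover \eqref{eq:HL}. The functional is translation equivariant. For the quadratic cost it is also scale equivariant, and orthogonally equivariant if $Q$ is spherical. For that cost, and $F$ and $Q$ with finite second moments, Lemma~\ref{lem:basic} shows that $\HL(F)$ is the set of minimizers of the convex function
\begin{equation}\label{eq:D}
D(\theta)=\max\{\E\ip{V}{X-\theta}:\ X\sim F,\ SV\sim Q\}.
\end{equation}
This is a signed multivariate form of the dispersion of \citet{J72}. \citet{YW24} use a criterion of the same kind for regression.

\subsection{Breakdown point}

An \emph{$\eps$-contamination} of $P$ is a measure $(1-\eps)P+\eps\mu$, where $\mu$ is any probability measure.

\begin{definition}
Let $\Theta_\eps(P)$ be the union of the sets $\HL(F)$ over all $\eps$-contaminations $F$ of $P$. The breakdown point at $P$ is
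\[
\mathrm{BP}(\HL,P)=\inf\{\eps\in(0,1):\ \Theta_\eps(P)\text{ is unbounded}\}.
\]
\end{definition}

Tukey depth counts the mass of halfspaces. Here the relevant quantity is their first moment. For $v$ in the unit sphere $\Sp$ and $\eps\in[0,1]$, set
\[
\eta_v(\eps)=\max\Big\{\int|\ip{v}{u}|\,d\kappa(u):\ 0\le\kappa\le Q,\ \kappa(\R^d)=\eps\Big\}.
\]
The maximum is attained by restricting $Q$ to a set $\{|\ip{v}{u}|>q\}$. The function $\eta_v(\eps)$ is jointly continuous, and it is concave and strictly increasing in $\eps$. We can therefore define
\[
\eps^*(Q)=\min\big\{\eps:\ 2\eta_v(\eps)=\eta_v(1)\text{ for some }v\in\Sp\big\}\in(0,1/2].
\]

\begin{theorem}\label{thm:BP}
Let $h$ be even and satisfy \ref{A1}--\ref{A3}. For every probability measure $P$, the set $\HL(P)$ is nonempty and compact. The set $\Theta_\eps(P)$ is bounded if $\eps<\eps^*(Q)$ and unbounded if $\eps>\eps^*(Q)$. In particular,
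\[
\mathrm{BP}(\HL,P)=\eps^*(Q).
\]
\end{theorem}

For $d=1$ this is the classical formula \citep[Section~3.4]{HR09}, which gives $1-1/\sqrt2$ for Wilcoxon scores. When $Q$ is spherical we drop the index $v$. For $Q=\gamma_d$,
\[
\eta(\eps)=2\phi\big(\Phi^{-1}(1-\eps/2)\big),\qquad
\eps^*(\gamma_d)=\eps_\gamma:=2\Phi\big(-\sqrt{\log4}\,\big)=0.239\ldots
\]
On the line one can raise the breakdown point towards $1/2$ by giving up efficiency. In high dimension this trade-off disappears.

\begin{proposition}\label{prop:best}
Every reference measure $Q$ on $\R^d$ satisfies $\eps^*(Q)\le\eps_\gamma+\frac54\,d^{-1/4}$.
\end{proposition}

\subsection{Maximum bias}

In this subsection the cost is quadratic. If $P$ is centrally symmetric about $\theta_0$, its \emph{maximum bias} is
\[
B(\eps;P)=\sup\{\|\theta-\theta_0\|:\ \theta\in\Theta_\eps(P)\}.
\]
We begin with the Gaussian reference. For $r\ge0$, let
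\begin{equation}\label{eq:H}
H_\eps(r)=(1-\eps)\int_\R\Phi^{-1}\Big(\frac\eps2+(1-\eps)\frac{\Phi(x)+\Phi(x+2r)}{2}\Big)\phi(x)\,dx .
\end{equation}
This function is continuous and strictly increasing, from $H_\eps(0)=0$ to $H_\eps(\infty)=\eta(1)-\eta(\eps)$. Hence, for $0<\eps<\eps_\gamma$, the equation $H_\eps(r)=\eta(\eps)$ has a unique root, which we call $b(\eps)$.

\begin{theorem}\label{thm:exact}
Let $Q=\gamma_d$. For all $d\ge1$, $\theta_0\in\R^d$, $\sigma>0$ and $0<\eps<\eps_\gamma$,
\[
B\big(\eps;N(\theta_0,\sigma^2I_d)\big)=\sigma\,b(\eps).
\]
Moreover, $b(\eps)\sim\eps\sqrt{2\log(1/\eps)}$ as $\eps\to0$.
\end{theorem}

The adversary thus gains nothing from the additional $d-1$ dimensions. No equivariant functional has maximum bias of smaller order than $\eps$ \citep{H64}. The factor $\sqrt{\log(1/\eps)}$ is the price that normal scores already pay on the line.

We turn to arbitrary distributions. We allow any $Q$ whose density is a nonincreasing function of $\|u\|$. This covers $\gamma_d$, the uniform measure on a ball, and the spherical uniform measure of \citet{HBCM21}. Put $L(m)=\eta(1)-\eta(1-m)$ and, for $r>0$ and $v\in\Sp$,
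\begin{equation}\label{eq:Lambda}
\Lambda_\eps(rv;P)=\frac1{2r}\int_\R L\Big((1-\eps)\,P\{x:\ |\ip{v}{x}-a|<r\}\Big)\,da .
\end{equation}
This number depends only on the projections of $P$ and $Q$ on $v$. It does not change if $P$ is translated or $v$ is replaced by $-v$.

The result also applies to two samples. We call $\delta$ a \emph{rank shift} from $F_-$ to $F_+$ if there are pairs $(X_\pm,V_\pm)$ with $X_\pm\sim F_\pm$ and $\E V_-=\E V_+$, such that the average of the laws of $(V_-,X_-)$ and $(V_+,X_+-\delta)$ is of the form $\pi(M)$. In words, once the second sample is shifted back by $\delta$, the two samples have the same mean pooled rank.

\begin{theorem}\label{thm:general}
Let the density of $Q$ be a nonincreasing function of $\|u\|$, and let $\eps\in[0,1)$.
\begin{enumerate}
\item If $P$ is centrally symmetric about $\theta_0$, then every $\theta\in\Theta_\eps(P)\setminus\{\theta_0\}$ satisfies
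\[
\Lambda_\eps(\theta-\theta_0;P)\le\eta(\eps).
\]
\item Let $P$ be arbitrary. Let $F_-$ be an $\eps$-contamination of $P$, and $F_+$ an $\eps$-contamination of the translate of $P$ by $\delta_0$. Then every rank shift $\delta\ne\delta_0$ from $F_-$ to $F_+$ satisfies
\[
\Lambda_\eps\big((\delta-\delta_0)/2;P\big)\le\eta(\eps).
\]
\end{enumerate}
\end{theorem}

Taking $\eps=0$ gives $\HL(P)=\{\theta_0\}$. To obtain explicit bounds for $\eps>0$, let $\alpha\in(0,1)$ and let $\sigma_\alpha$ be the smallest number such that $P\{x:|\ip{v}{x-\theta_0}|\le\sigma_\alpha\}\ge1-\alpha$ for all $v\in\Sp$. For instance, $\sigma_{1/2}$ is the largest median absolute deviation of a projection of $P$.

\begin{corollary}\label{cor:explicit}
In the setting of Theorem~\ref{thm:general}(i), let $0<\eps<\eps^*(Q)$. Then $\lambda:=\eta(\eps)/L((1-\eps)(1-\alpha))$ is less than $1$ for all small $\alpha$, and whenever $\lambda<1$,
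\begin{equation}\label{eq:upto}
B(\eps;P)\le\frac{\sigma_\alpha}{1-\lambda}.
\end{equation}
If $Q=\gamma_d$, then $\lambda$ does not depend on $d$, and for $\eps\le1/50$,
\begin{equation}\label{eq:small}
B(\eps;P)\le16\,\sigma_{1/2}\;\eps\sqrt{\log(2/\eps)} .
\end{equation}
In the setting of Theorem~\ref{thm:general}(ii) the same bounds hold for $\|\delta-\delta_0\|/2$, with any choice of $\theta_0$ in the definition of $\sigma_\alpha$.
\end{corollary}

For the spherical Cauchy distribution, for example, $\sigma_{1/2}=1$ in every dimension.

\begin{remark}[Total variation neighborhoods]
Let $P$ be symmetric about $0$, and let $F$ be within total variation distance $\eps<1/2$ of $P$. The minimum of $F\wedge P$ and its reflection is symmetric and has mass at least $1-2\eps$. Hence $F$ is a $2\eps$-contamination of a symmetric probability measure $P'\le P/(1-2\eps)$. The bounds above, applied to $P'$, therefore also cover an adversary who can remove mass.
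\end{remark}

\subsection{The sample estimator}

For a sample with empirical measure $F_n$, the estimator is $\HL(F_n)$. The next result is proved in Appendix~\ref{app:sample}.

\begin{theorem}\label{thm:sample}
\begin{enumerate}
\item Under the assumptions of Theorem~\ref{thm:BP}, replace $\ell$ points of any sample of size $n$ by arbitrary points. The estimator stays bounded if $\ell<n\eps^*(Q)$, and it can be made unbounded if $\ell>n\eps^*(Q)$.
\item Let the cost be quadratic, $Q=\gamma_d$ and $0<\eps<\eps_\gamma$. Let $X_1,X_2,\ldots$ be i.i.d.\ $N(\theta_0,I_d)$. Let $F_n$ range over the empirical measures of $X_1,\ldots,X_{n-\lfloor\eps n\rfloor}$ together with $\lfloor\eps n\rfloor$ arbitrary points. Then, almost surely,
\[
\sup_{F_n}\ \sup_{\theta\in\HL(F_n)}\|\theta-\theta_0\|\longrightarrow b(\eps).
\]
\item Let the cost be quadratic and $Q=\gamma_d$. Let $F_n$ be the empirical measure of $n$ i.i.d.\ $N(\theta_0,\Sigma)$ observations, with $\Sigma$ nonsingular, and let $\bar X_n$ be their mean. Then $\sup_{\theta\in\HL(F_n)}\sqrt n\,\|\theta-\bar X_n\|\to0$ in probability.
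\end{enumerate}
\end{theorem}

\section{Proof of the main results}

After two technical lemmas, we treat in turn the breakdown point, the Gaussian bias and the general bias bound. Three elementary facts are used repeatedly.

First, a signed rank $V$ satisfies $\Law(V)\le2Q$, and $|\ip{v}{V}|$ has the law of $|\ip{v}{u}|$ under $Q$. In particular, signed ranks are tight and uniformly integrable. Second, if finite measures $\rho_n$ converge weakly to $\rho$, then each point of $\supp(\rho)$ is a limit of points of $\supp(\rho_n)$. So $c$-cyclical monotonicity of supports passes to weak limits. Third, if $X\sim(1-\eps)P+\eps\mu$, we may enlarge the probability space to carry a \emph{clean event} $C$ of probability $1-\eps$, such that $X$ has law $P$ given $C$ and law $\mu$ given $C^c$.

\subsection{Two technical lemmas}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:basic}
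\begin{enumerate}
\item The set $\Psi(\theta;F)$ is nonempty and convex, and its elements have norm at most $\int\|u\|\,dQ$.
\item If $F_n\to F$ weakly, $\theta_n\to\theta$, $m_n\in\Psi(\theta_n;F_n)$ and $m_n\to m$, then $m\in\Psi(\theta;F)$.
\item Let the cost be quadratic, and let $F$ and $Q$ have finite second moments. Then $\ip{m-m'}{\theta-\theta'}\le0$ for all $m\in\Psi(\theta;F)$ and $m'\in\Psi(\theta';F)$. If $\HL(F)$ is nonempty, it is the set of minimizers of \eqref{eq:D}.
\end{enumerate}
\end{lemma}

The second lemma says that, far from the origin, $h$ orders nearby points as a linear function does. This way of using \ref{A2} is taken from \citet[Lemma~3.1]{GA26}.

\begin{lemma}\label{lem:flat}
Let $\|p_n\|\to\infty$ and $\xi_n\in\partial h(p_n)$. Then $\|\xi_n\|\to\infty$. If $\xi_n/\|\xi_n\|\to v$, $a_n\to a$, $b_n\to b$ and $\ip{v}{a-b}>0$, then $h(p_n+a_n)-h(p_n+b_n)\to+\infty$.
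\end{lemma}

\subsection{Breakdown point}

We state the lower bound in a form that also gives existence.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $0\le\eps<\eps^*(Q)$, let $\{P_n\}$ be tight, and let $F_n$ be an $\eps$-contamination of $P_n$. If $t_n\theta_n\in\Psi(\theta_n;F_n)$ for some numbers $t_n\ge0$, then $\{\theta_n\}$ is bounded.
\end{lemma}

\begin{proof}
Suppose not. Let $V_n$ be a signed rank of $X_n\sim F_n$ about $\theta_n$ with $\E V_n=t_n\theta_n$. Let $\rho_n$ be the law of $(X_n,V_n)$ restricted to the clean event $C_n$, and pick $\xi_n\in\partial h(\theta_n)$. Along a subsequence,
\[
\|\theta_n\|\to\infty,\qquad \omega_n:=\frac{\theta_n}{\|\theta_n\|}\to\omega,\qquad \frac{\xi_n}{\|\xi_n\|}\to v,\qquad \rho_n\to\rho .
\]
Since $h$ is even and convex, $h(\theta_n-\omega_n)\le h(\theta_n)$ for large $n$. Lemma~\ref{lem:flat} gives $\ip{v}{\omega}\ge0$. The vectors $\E V_n$ are bounded nonnegative multiples of $\omega_n$, so
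\begin{equation}\label{eq:liminf}
\liminf_n\E\ip{v}{V_n}\ge0 .
\end{equation}
If $(x,u)\in\supp(\rho_n)$, then $(u,x-\theta_n)$ and $(-u,\theta_n-x)$ lie in the same $c$-cyclically monotone set. As $h$ is even, this gives
\[
h(\theta_n-x+u)\le h(\theta_n-x-u).
\]
By Lemma~\ref{lem:flat}, $\ip{v}{u}\le0$ for all $(x,u)\in\supp(\rho)$. Uniform integrability yields $\E[\ip{v}{V_n}_+;C_n]\to0$. Therefore
\[
\limsup_n\E\ip{v}{V_n}=\limsup_n\big(2\,\E\ip{v}{V_n}_+-\eta_v(1)\big)\le2\eta_v(\eps)-\eta_v(1)<0,
\]
which contradicts \eqref{eq:liminf}.
\end{proof}

For the upper bound we send the outliers to infinity along the cost-dependent path used by \citet{GA26}.

\begin{lemma}[Upper bound]\label{lem:upper}
Let $\eps\in(0,1)$ and $v\in\Sp$ satisfy $2\eta_v(\eps)>\eta_v(1)$. Let $z_n$ minimize $h(z)-n\ip{v}{z}$. If $\theta_n\in\HL((1-\eps)P+\eps\delta_{z_n})$, then $\|\theta_n\|\to\infty$.
\end{lemma}

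\begin{proof}
The point $z_n$ exists by \ref{A3}. We have $nv\in\partial h(z_n)$, so $\|z_n\|\to\infty$ because $\partial h$ is locally bounded. Suppose that $\theta_n$ converges along a subsequence. Let $V_n$ be a signed rank of $X_n$ about $\theta_n$ with mean zero. Let $\rho_n$ be the law of $(X_n,V_n)$ restricted to the clean event, and $\kappa_n$ the law of $V_n$ restricted to its complement. We may assume that $\rho_n\to\rho$ and $\kappa_n\to\kappa$.

Fix $u\in\supp(\kappa)$, $(x,u')\in\supp(\rho)$ and $s\in\{-1,1\}$. Choose $u_n\to u$ in $\supp(\kappa_n)$ and $(x_n,u_n')\to(x,u')$ in $\supp(\rho_n)$. Cyclical monotonicity for the pairs $(u_n,z_n-\theta_n)$ and $(su_n',s(x_n-\theta_n))$ gives
\[
h(z_n-\theta_n-u_n)-h(z_n-\theta_n-su_n')\le h\big(s(x_n-\theta_n)-u_n\big)-h(x_n-\theta_n-u_n').
\]
The right-hand side is bounded, so Lemma~\ref{lem:flat} implies $\ip{v}{su'-u}\le0$. Hence $\ip{v}{u}\ge|\ip{v}{u'}|$. In the limit, the outliers thus carry the largest values of $|\ip{v}{\cdot}|$, all with a positive sign. It follows that
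\[
0=\lim_n\E\ip{v}{V_n}\ge\eta_v(\eps)-\big(\eta_v(1)-\eta_v(\eps)\big)>0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BP}]
Fix $R>0$. On the product of the closed balls of radii $R$ and $\int\|u\|\,dQ$, consider the correspondence
\[
(\theta,m)\longmapsto\Big(\operatorname*{argmax}_{\|\theta'\|\le R}\ip{m}{\theta'}\Big)\times\Psi(\theta;P).
\]
By Lemma~\ref{lem:basic} and Kakutani's theorem it has a fixed point $(\theta,m)$. Either $m=0$, or $\|\theta\|=R$ and $m$ is a positive multiple of $\theta$. Lemma~\ref{lem:lower} with $\eps=0$ rules out the second case for large $R$. So $\HL(P)\neq\emptyset$ for every $P$. This set is closed by Lemma~\ref{lem:basic} and bounded by Lemma~\ref{lem:lower}. The claims about $\Theta_\eps(P)$ now follow from Lemmas~\ref{lem:lower} and~\ref{lem:upper}.
\end{proof}

\subsection{Maximum bias at the Gaussian model}

For the rest of this section the cost is quadratic and $Q$ is spherical. We first remove the contaminating measure from the problem. Say that $\theta$ is \emph{$\eps$-compatible} with $P$ if there is a pair $(X,V)$ with $X\sim P$ such that
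\begin{enumerate}[label={\rm(C\arabic*)}]
\item\label{C1} $(1-\eps)\Law(SV)\le Q$;
\item\label{C2} the law of $(SV,S(X-\theta))$ has cyclically monotone support;
\item\label{C3} $(1-\eps)\|\E V\|\le\eta(\eps)$.
\end{enumerate}
Every $\theta\in\Theta_\eps(P)$ is $\eps$-compatible with $P$. Indeed, take a signed rank with mean zero and condition on the clean event $C$. Then \ref{C1} and \ref{C2} are immediate. Condition \ref{C3} holds because, before conditioning, $\E[\ip{v}{V};C]=-\E[\ip{v}{V};C^c]\le\eta(\eps)$ for all $v\in\Sp$.

So the direct effect of the outliers is dimension-free, since they must share a part of $Q$ of mass $\eps$. What remains is to show that they cannot rearrange the clean ranks so as to hide a large shift.

\begin{lemma}[Averaging over hyperplanes]\label{lem:average}
Let $Q=\gamma_d$ and $0<\eps<\eps_\gamma$. If $\theta$ is $\eps$-compatible with $\gamma_d$, then $\|\theta\|\le b(\eps)$.
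\end{lemma}

We use two facts from \citet[Corollary~4.3 and Theorem~4.4]{M97}. Let $g$ be a finite convex function on $\R^k$, and let $\nabla^2g$ be its Hessian in the sense of Alexandrov, which exists almost everywhere.
\begin{enumerate}[label={\rm(M\arabic*)}]
\item\label{M1} For every Borel function $q\ge0$, we have $\int q(\nabla g)\det\nabla^2g\,dx\le\int q\,dx$.
\item\label{M2} If $\nabla g$ pushes a density $p$ forward to a density $q$, then $p=q(\nabla g)\det\nabla^2g$ almost everywhere on $\{p>0\}$.
\end{enumerate}
The use of concavity in the Monge--Amp\`ere equation below is in the spirit of the same paper.

\begin{proof}
After a rotation, $\theta=-re_1$ with $r\ge0$. Write points as $(s,x')\in\R\times\R^{d-1}$, and let $\phi_k$ be the density of $\gamma_k$. The vector $S(X-\theta)$ has the positive density $m(s)\phi_{d-1}(x')$, where
\[
m=M',\qquad M(s)=\tfrac12\big(\Phi(s-r)+\Phi(s+r)\big).
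\]
By \ref{C2} there is a convex function $g$ with $SV\in\partial g(S(X-\theta))$ almost surely. Its domain is convex and has full Lebesgue measure, so $g$ is finite everywhere. The support in \ref{C2} is symmetric, so we may replace $g$ by its even part. Then $V=\nabla g(X+re_1)$ almost surely. By \ref{C1} and \ref{M2},
\[
(1-\eps)\,m(s)\,\phi_{d-1}(x')\le\phi_d(\nabla g)\det\nabla^2g\qquad\text{a.e.}
\]
Fischer's inequality for positive semidefinite matrices gives $\det\nabla^2g\le\partial_{11}g\cdot\det\nabla^2_{x'}g$. Hence
\begin{equation}\label{eq:MA}
(1-\eps)\,m(s)\le\phi(\partial_1g)\cdot\partial_{11}g\cdot J\quad\text{a.e.},\qquad\text{where } J=\frac{\phi_{d-1}(\nabla_{x'}g)\det\nabla_{x'}^2g}{\phi_{d-1}(x')} .
\end{equation}
(If $d=1$, then $J=1$ and the integrals over $x'$ are omitted.) By \ref{M1} applied to $g(s,\cdot)$, we have $\int J(s,x')\,d\gamma_{d-1}(x')\le1$ for almost every $s$.

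Define the averaged rank
\[
\bar R(s)=\int\partial_1^+g(s,x')\,d\gamma_{d-1}(x'),
\]
where $\partial_1^+$ is the right derivative in $s$. The integrand is integrable for almost every $s$ by \ref{C1}, and then for every $s$ by monotonicity. The function $\bar R$ is nondecreasing. Since $g$ is even, $\bar R(-s)=-\bar R(s)$ for almost every $s$. Fatou's lemma, applied to difference quotients, gives $\int\partial_{11}g(s,x')\,d\gamma_{d-1}(x')\le\bar R'(s)<\infty$ for almost every $s$.

Take logarithms in \eqref{eq:MA} and integrate against $\gamma_{d-1}$. Each of the three terms on the right has an integrable positive part. As $\log\phi$ and $\log$ are concave, Jensen's inequality gives
\[
(1-\eps)\,m(s)\le\phi(\bar R(s))\,\bar R'(s)\qquad\text{for a.e. }s.
\]
So $\bar R$ satisfies the constraint of the univariate problem. An increment of the nondecreasing function $\Phi\circ\bar R$ is at least the integral of its derivative. Integrating over $[-s,s]$ and using oddness, we get $2\Phi(\bar R(s))-1\ge(1-\eps)(2M(s)-1)$. That is,
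\[
\bar R(s)\ge R_0(s):=\Phi^{-1}\big(\eps/2+(1-\eps)M(s)\big)\qquad\text{for a.e. }s>0 .
\]
The function $R_0$ is odd too, and $\phi(s-r)\ge\phi(s+r)$ for $s>0$. Consequently,
\[
\E\ip{e_1}{V}=\int_0^\infty\bar R(s)\big(\phi(s-r)-\phi(s+r)\big)\,ds\ \ge\ \int_\R R_0(s)\phi(s-r)\,ds=\frac{H_\eps(r)}{1-\eps}.
\]
Now \ref{C3} gives $H_\eps(r)\le\eta(\eps)$, so $r\le b(\eps)$.
\end{proof}

\begin{lemma}[Sharpness]\label{lem:sharp}
Let $Q=\gamma_d$, $0<\eps<\eps_\gamma$ and $0<r<b(\eps)$. For sufficiently negative $z\in\R$, all points of $\HL\big((1-\eps)\gamma_d+\eps\,\delta_z\otimes\gamma_{d-1}\big)$ have norm at least $r$.
\end{lemma}

\begin{proof}
Call the contaminated measure $F$. Let $V_1$ be a univariate signed rank of $X_1\sim(1-\eps)\gamma_1+\eps\delta_z$ about $-r$, with reference $\gamma_1$. Let $X'\sim\gamma_{d-1}$ be independent of $(X_1,V_1)$. A product of cyclically monotone sets is cyclically monotone. Hence $(V_1,X')$ is a signed rank of $(X_1,X')\sim F$ about $-re_1$, and $(\E V_1)e_1\in\Psi(-re_1;F)$.

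Let $z\to-\infty$, with $M$ and $R_0$ as in the previous proof. The distribution function of $S(X_1+r)$ converges pointwise to $\eps/2+(1-\eps)M$. On the clean event $C$, the rank $V_1$ therefore converges to $R_0(X_1+r)$, and $\E[V_1;C]\to H_\eps(r)$. Given $C^c$, the variable $\Phi(V_1)$ is uniform on an interval of length $\eps/2$ whose left endpoint tends to $0$. So $\E[V_1;C^c]\to-\eta(\eps)$. Since $H_\eps(r)<\eta(\eps)$, eventually $\E V_1<0$. For any $\theta\in\HL(F)$, Lemma~\ref{lem:basic}(iii) gives $(\E V_1)(-r-\ip{e_1}{\theta})\le0$. Thus $\ip{e_1}{\theta}\le-r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By equivariance we may take $\theta_0=0$ and $\sigma=1$. The equality then follows from Lemmas~\ref{lem:average} and~\ref{lem:sharp}. For the asymptotics, let $I=\phi\circ\Phi^{-1}$, and let $p(x)$ be the argument of $\Phi^{-1}$ in \eqref{eq:H}. Then
\[
H_\eps'(r)=(1-\eps)^2\int_\R\frac{\phi(x+2r)}{I(p(x))}\,\phi(x)\,dx .
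\]
As $I$ is concave and nonnegative, $I(p(x))\ge(1-\eps)\phi(x+2r)/2$. This justifies the differentiation. By dominated convergence, it also shows that $H_\eps'(r)\to1$ as $(\eps,r)\to(0,0)$. Hence $b(\eps)\sim\eta(\eps)$, and $\eta(\eps)\sim\eps\sqrt{2\log(1/\eps)}$ by Mills' ratio.
\end{proof}

\subsection{Maximum bias at general distributions}

Lemma~\ref{lem:average} used the product structure of the data distribution. Without it, we slice the reference measure instead. The key step is \eqref{eq:partial} below, a comparison between a convex conjugate and a partial conjugate. In economics, comparisons of this type are known as the Le Chatelier principle \citep{S47}.

\begin{lemma}[Restriction to lines]\label{lem:lines}
Let $Q$ and $\eps$ be as in Theorem~\ref{thm:general}. Let $P$ be any probability measure, $r>0$ and $v\in\Sp$. Let $(X_+,V_+)$ and $(X_-,V_-)$ satisfy $X_\pm\sim P$ and
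\begin{equation}\label{eq:dom}
\tfrac{1-\eps}{2}\big(\Law(V_+)+\Law(V_-)\big)\le Q .
\end{equation}
Suppose that $(V_+,X_++rv)$ and $(V_-,X_--rv)$ lie almost surely in one cyclically monotone set. Then
\[
\tfrac{1-\eps}{2}\,\ip{v}{\E V_+-\E V_-}\ge\Lambda_\eps(rv;P).
\]
\end{lemma}

\begin{proof}
Let $f$ be a proper lower semicontinuous convex function with $X_\pm\pm rv\in\partial f(V_\pm)$ almost surely, and let $g=f^*$.

\emph{Step 1: a common centering.} For $P$-almost every $x$, both $g(x+rv)$ and $g(x-rv)$ are finite. Put
\[
\tau(x)=\frac{g(x+rv)-g(x-rv)}{2r}.
\]
By convexity, $\tau(X_+)\le\ip{v}{V_+}$ and $\tau(X_-)\ge\ip{v}{V_-}$. As $V_\pm$ are integrable and $X_\pm\sim P$, it follows that $\tau\in L^1(P)$ and
\begin{equation}\label{eq:split}
\ip{v}{\E V_+-\E V_-}=\E\big[\ip{v}{V_+}-\tau(X_+)\big]+\E\big[\tau(X_-)-\ip{v}{V_-}\big].
\end{equation}

\emph{Step 2: partial conjugates.} For $w\perp v$ and $a\in\R$, let
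\[
k_w(a)=\sup_{t\in\R}\{at-f(tv+w)\}.
\]
This function is convex and lower semicontinuous in $a$. It is jointly Borel, because the supremum over $|t|\le j$ is upper semicontinuous in $(a,w)$ for each $j$. Let $t_a(w)$ be the right derivative of $k_w$ at $a$ if $k_w$ is finite near $a$, and $0$ otherwise. Define
\[
\Delta_a(tv+w)=|t-t_a(w)| .
\]
Let $y\in\partial f(u)$, and write $u=tv+w$ and $s=\ip{v}{y}$. Restricting the supremum that defines $g$ to the line $w+\R v$ gives
\begin{equation}\label{eq:partial}
g(y+\beta v)\ge\ip{y}{w}+k_w(s+\beta)\qquad\text{for all }\beta\in\R .
\end{equation}
For $\beta=0$ both suprema are attained at $u$. So equality holds there, and $t\in\partial k_w(s)$.

Take $(u,y)=(V_+,X_++rv)$ and $\beta=-2r$. Almost surely $k_w$ is finite, and hence continuous, on $[s-2r,s]$. Moreover,
\[
2r\,\tau(X_+)=g(y)-g(y-2rv)\le k_w(s)-k_w(s-2r)=\int_{s-2r}^{s}t_a(w)\,da,
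\]
and $t_a(w)\le t$ in the interior of this interval. Next take $(u,y)=(V_-,X_--rv)$ and $\beta=2r$. In the same way, $2r\,\tau(X_-)\ge\int_s^{s+2r}t_a(w)\,da$, now with $t_a(w)\ge t$. In both cases the interval of integration is centered at $\ip{v}{X_\pm}$. Therefore
\begin{equation}\label{eq:gap}
\pm\big(\ip{v}{V_\pm}-\tau(X_\pm)\big)\ge\frac1{2r}\int_\R\mathbf 1\{|\ip{v}{X_\pm}-a|<r\}\,\Delta_a(V_\pm)\,da .
\end{equation}

\emph{Step 3: integration.} For $a\in\R$, define the measure
\[
\kappa_a(A)=\frac{1-\eps}{2}\sum_{\pm}\mathbb P\big(V_\pm\in A,\ |\ip{v}{X_\pm}-a|<r\big).
\]
By \eqref{eq:dom}, $\kappa_a\le Q$. Its mass is $m_a=(1-\eps)P\{x:|\ip{v}{x}-a|<r\}$. From \eqref{eq:split}, \eqref{eq:gap} and Tonelli's theorem,
\[
\tfrac{1-\eps}{2}\,\ip{v}{\E V_+-\E V_-}\ge\frac1{2r}\int_\R\Big(\int\Delta_a\,d\kappa_a\Big)da .
\]
On each line $t\mapsto tv+w$, the density of $Q$ is a nonincreasing function of $|t|$. Among the intervals of a given length on that line, the one centered at $t=0$ therefore has the largest mass. Integrating over $w$ gives $Q\{\Delta_a\le z\}\le Q\{|\ip{v}{u}|\le z\}$ for all $z\ge0$. Hence
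\[
\int\Delta_a\,d\kappa_a=\int_0^\infty\kappa_a\{\Delta_a>z\}\,dz\ge\int_0^\infty\big(m_a-Q\{|\ip{v}{u}|\le z\}\big)_+\,dz=L(m_a).
\]
The last equality holds because both sides are the integral over $[0,m_a]$ of the quantile function of $|\ip{v}{u}|$ under $Q$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) We may assume that $\theta_0=0$. Write $\theta=-rv$, and let $(X,V)$ satisfy \ref{C1}--\ref{C3}. Since $P$ is symmetric, Lemma~\ref{lem:lines} applies to $(X_\pm,V_\pm)=\pm(X,V)$. It gives $\Lambda_\eps(rv;P)\le(1-\eps)\ip{v}{\E V}\le\eta(\eps)$.

(ii) Write $\delta_0-\delta=2rv$. Let $(X_\pm,V_\pm)$ be as in the definition of a rank shift, with clean events $C_\pm$. Translating all second components by $-rv$ preserves cyclical monotonicity. So Lemma~\ref{lem:lines} applies to $(X_+-\delta_0,V_+)$ given $C_+$ and $(X_-,V_-)$ given $C_-$. Using $\E V_+=\E V_-$, we get
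\begin{align*}
\Lambda_\eps(rv;P)&\le\tfrac12\E[\ip{v}{V_+};C_+]-\tfrac12\E[\ip{v}{V_-};C_-]\\
&=\tfrac12\E[\ip{v}{V_-};C_-^c]-\tfrac12\E[\ip{v}{V_+};C_+^c].
\end{align*}
The average of the laws of $V_\pm$ restricted to $C_\pm^c$ is at most $Q$ and has mass $\eps$. Hence the last expression is at most $\eta(\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Take $\theta_0=0$ and suppose that $\Lambda_\eps(rv;P)\le\eta(\eps)$. We must bound $r$. Let $p(a)=P\{x:|\ip{v}{x}-a|<r\}$.

As $\alpha\to0$, $L((1-\eps)(1-\alpha))$ tends to $\eta(1)-\eta(\eps)$, which exceeds $\eta(\eps)$. So $\lambda<1$ for small $\alpha$. If $r>\sigma_\alpha$, then $p(a)\ge1-\alpha$ for $|a|<r-\sigma_\alpha$. By \eqref{eq:Lambda}, $1-\sigma_\alpha/r\le\lambda$, which proves \eqref{eq:upto}.

Now let $Q=\gamma_d$ and $\sigma=\sigma_{1/2}$. The density of $|\ip{v}{u}|$ is at most $\sqrt{2/\pi}$, so $L(m)\ge\sqrt{\pi/8}\,m^2$. The integral of $p$ over $[-\sigma-r,\sigma+r]$ is at least $r$. By the Cauchy--Schwarz inequality, $\int p^2\ge r^2/(2\sigma+2r)$. For $\eps\le1/50$ this gives
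\[
\frac{r}{\sigma+r}\le\frac{4\sqrt{8/\pi}}{(1-\eps)^2}\,\eta(\eps)\le6.65\,\eta(\eps).
\]
By Jensen's inequality, $e^{t\eta(\eps)/\eps}\le2e^{t^2/2}/\eps$ for all $t>0$. Optimizing in $t$ yields $\eta(\eps)\le\eps\sqrt{2\log(2/\eps)}\le0.061$. Hence $r\le11.2\,\sigma\eta(\eps)$, and \eqref{eq:small} follows.
\end{proof}

\section{Final remarks}

Transport quantiles and transport ranks come from the same coupling, but they react to contamination very differently. An adversary can choose which part of $Q$ the outliers occupy, and this is enough to break any given quantile of small depth. An average of ranks only feels the first moment of that part. Lemmas~\ref{lem:average} and~\ref{lem:lines} show that the rest of $Q$ still detects a shift at the univariate scale.

Our bias bounds concern the functional, and hence the estimator as $n\to\infty$ with $d$ fixed. We do not claim that they are reached at sample sizes polynomial in $d$, and the slow convergence of empirical transport maps suggests that they are not. Two further questions remain open. The first is whether the maximum bias, like the breakdown point, is dimension-free for costs other than the quadratic one. The second is whether Theorem~\ref{thm:general}(ii) extends from two samples to regression with many covariates.

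\appendix

\section{The sample estimator}\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
(i) For $\ell<n$ there are finitely many choices of the points that are kept. For each choice, apply Lemmas~\ref{lem:lower} and~\ref{lem:upper} to their empirical measure, with $\eps=\ell/n$. The case $\ell=n$ follows from translation equivariance.

(ii) Take $\theta_0=0$. Let $P_n$ be the empirical measure of the clean points. We work on the almost sure event where $P_n\to\gamma_d$ weakly. Each $F_n$ is an $\eps$-contamination of $P_n$. So any sequence $\theta_n\in\HL(F_n)$ is bounded by Lemma~\ref{lem:lower}, and $\theta_n$ is $\eps$-compatible with $P_n$. By \ref{C1}, the corresponding pairs are tight and their rank components are uniformly integrable. Hence \ref{C1}--\ref{C3} pass to the limit, and each limit point of $\theta_n$ is $\eps$-compatible with $\gamma_d$. By Lemma~\ref{lem:average}, its norm is at most $b(\eps)$.

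Conversely, let $0<r<b(\eps)$ and let $F$ be the measure of Lemma~\ref{lem:sharp}. Choose the outliers so that $F_n\to F$ weakly. By Lemma~\ref{lem:basic}(ii), each limit point of $\theta_n\in\HL(F_n)$ lies in $\HL(F)$. So its norm is at least $r$.

(iii) We combine a H\'ajek-type representation, as is usual for rank statistics (cf.\ \citealp{HS23}), with monotonicity. Take $\theta_0=0$ and put $Z_n=\sqrt n\,\bar X_n$. For fixed $a\in\R^d$, the $2n$ points $\pm(X_i-a/\sqrt n)$ are almost surely distinct. Then $\sqrt n\,\Psi(a/\sqrt n;F_n)$ consists of a single point $\psi_n(a)$.

Let $\pi_n=\pi((F_n)_0)$, and let $R_i$ be the mean of $u$ given $y=X_i$ under $\pi_n$. Then $\psi_n(0)=n^{-1/2}\sum_iR_i$. Changing the sign of $X_i$ leaves $\pi_n$ unchanged and changes the sign of $R_i$. Given the unordered pairs $\{X_i,-X_i\}$, these signs are independent and uniform. The conditional second moment of $\psi_n(0)-\Sigma^{-1/2}Z_n$ is therefore
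\[
\frac1n\sum_{i=1}^n\|R_i-\Sigma^{-1/2}X_i\|^2\le\int\|u-\Sigma^{-1/2}y\|^2\,d\pi_n(u,y).
\]
By uniqueness in Theorem~\ref{thm:GM}, $\pi_n$ almost surely converges weakly to the law of $(U,\Sigma^{1/2}U)$ with $U\sim\gamma_d$. The second moments converge too, so the right-hand side tends to $0$. Thus $\psi_n(0)=\Sigma^{-1/2}Z_n+o_P(1)$. Translation equivariance, together with the mutual contiguity of $N(a/\sqrt n,\Sigma)^{\otimes n}$ and $N(0,\Sigma)^{\otimes n}$, gives
\begin{equation}\label{eq:linear}
\psi_n(a)=\Sigma^{-1/2}(Z_n-a)+o_P(1)\qquad\text{for each fixed }a .
\end{equation}

Fix $K,\beta>0$. Let $\mathcal A$ be a finite set such that $\Sigma^{-1/2}\mathcal A$ is a $\beta/4$-net of the ball of radius $K+\beta$. Consider the event where $\|\Sigma^{-1/2}Z_n\|\le K$ and the remainder in \eqref{eq:linear} has norm at most $\beta/4$ for all $a\in\mathcal A$. Let $\theta\in\HL(F_n)$, and write $\sqrt n\,\theta=Z_n+te$ with $t\ge0$ and $e\in\Sp$. Choose $a\in\mathcal A$ with $\|\Sigma^{-1/2}(a-Z_n)-\beta e\|\le\beta/4$. Then $\|\psi_n(a)+\beta e\|\le\beta/2$, and Lemma~\ref{lem:basic}(iii) gives
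\[
0\ge\ip{\psi_n(a)}{a-Z_n-te}\ge-\tfrac{15}{8}\,\beta^2\|\Sigma\|_{\rm op}^{1/2}+\tfrac12\,t\beta .
\]
So $t\le4\beta\|\Sigma\|_{\rm op}^{1/2}$. Since $K$ and $\beta$ are arbitrary, the claim follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:basic}, Lemma~\ref{lem:flat} and Proposition~\ref{prop:best}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Since $h$, $Q$ and $F_\theta$ are symmetric, uniqueness in Theorem~\ref{thm:GM} shows that $\pi(F_\theta)$ is invariant under $(u,y)\mapsto(-u,-y)$. Let $S'$ be a uniform sign independent of $X$, and put $Y=S'(X-\theta)$. Construct $U$ so that $(U,Y)\sim\pi(F_\theta)$, and set $V=S'U$. Then $(SV,S(X-\theta))=SS'(U,Y)$ has law $\pi(F_\theta)$, so signed ranks exist. The defining condition is linear in the law of $(X,V)$, which gives convexity. Finally, $\|\E V\|\le\E\|SV\|=\int\|u\|\,dQ$.

(ii) Let $V_n$ be a signed rank of $X_n\sim F_n$ about $\theta_n$ with mean $m_n$. Along a subsequence, $(X_n,V_n)$ converges in law to some $(X,V)$, and $\E V=m$. The law of $(SV,S(X-\theta))$ couples $Q$ and $F_\theta$ and has $c$-cyclically monotone support. So it equals $\pi(F_\theta)$.

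(iii) For any pair admissible in \eqref{eq:D}, $(SV,S(X-\theta))$ couples $Q$ and $F_\theta$, and $\ip{SV}{S(X-\theta)}=\ip{V}{X-\theta}$. By Theorem~\ref{thm:GM}, the maximizers in \eqref{eq:D} are exactly the signed ranks about $\theta$. Hence $D(\theta')\ge D(\theta)-\ip{m}{\theta'-\theta}$ for all $m\in\Psi(\theta;F)$. Adding this to the same inequality with the roles exchanged gives the monotonicity. It also shows that each $\theta\in\HL(F)$ minimizes $D$. If $\theta'$ is another minimizer, a mean-zero signed rank $V$ about $\theta$ satisfies $\E\ip{V}{X-\theta'}=D(\theta)=D(\theta')$. So $V$ is a signed rank about $\theta'$ as well, and $\theta'\in\HL(F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
By convexity, $\|\xi_n\|\|p_n\|\ge h(p_n)-h(0)$. So $\|\xi_n\|\to\infty$ by \ref{A3}.

\emph{Step 1.} We claim that, for $x_n\to x$,
\begin{equation}\label{eq:twosided}
\begin{aligned}
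h(p_n+x_n)-h(p_n)&\to+\infty&&\text{if }\ip{v}{x}>0,\\
h(p_n+x_n)-h(p_n)&\le0\ \text{ eventually}&&\text{if }\ip{v}{x}<0 .
\end{aligned}
\end{equation}
The first line follows from the subgradient inequality. For the second, apply \ref{A2} at $p_n$ with $r_n\to\infty$ and $\vartheta_n\to\pi$ slowly enough, and call the resulting unit vectors $z_n$. Let $z$ be a limit point of $z_n$, and let $\ip{z}{y}>0$. Along the corresponding subsequence, eventually $\ip{\xi_n}{y}\le h(p_n+y)-h(p_n)\le0$. So $\ip{v}{y}\le0$ whenever $\ip{z}{y}>0$, which forces $z=-v$. Thus $z_n\to-v$. If $\ip{v}{x}<0$, then $\|x_n\|\cos(\vartheta_n/2)\le\ip{z_n}{x_n}\le r_n$ eventually. This proves the claim.

\emph{Step 2.} Pick $\xi_n'\in\partial h(p_n+b_n)$, and let $v'$ be a limit point of $\xi_n'/\|\xi_n'\|$. Suppose that $v'\ne v$. A large multiple $y$ of $v'-v$ satisfies $\ip{v}{y}<0$ and $\ip{v'}{y}>\|b\|$. Apply \eqref{eq:twosided} at $p_n$ and, along the subsequence, at $p_n+b_n$. Eventually,
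\[
h(p_n+b_n)<h(p_n+y)\le h(p_n)<h(p_n-y)\le h(p_n+b_n),
\]
which is impossible. Hence $\xi_n'/\|\xi_n'\|\to v$. The lemma is now the first line of \eqref{eq:twosided} at $p_n+b_n$, with $x_n=a_n-b_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:best}]
The number $\eps^*(Q)$ does not change when $Q$ is replaced by an invertible linear image. Every absolutely continuous measure has such an image for which $\int uu^\top\|u\|^{-2}\,dQ=I_d/d$ \citep{T87,DT05}. We assume this normalization.

In this proof $\eta$ refers to the Gaussian reference. Suppose that $\eps^*(Q)=\eps_\gamma+2\beta$ with $\beta>0$. Put $\eps=\eps_\gamma+\beta\le1/2$ and $q=\Phi^{-1}(1-\eps/2)$. For $G\sim\gamma_d$, define
\[
A_G=\{u:\ |\ip{G}{u}|>q\|u\|\},\qquad N_G=\int|\ip{G}{u}|\,dQ(u).
\]
Then $\E\,Q(A_G)=\eps$. Let $Z$ and $Z'$ be jointly Gaussian standard variables with correlation $\varrho$. The Hermite expansion of an even function $\chi$ has no linear term, so $\mathrm{Cov}(\chi(Z),\chi(Z'))\le\varrho^2\,\mathrm{Var}\,\chi(Z)$. Consequently,
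\[
\mathrm{Var}\,Q(A_G)\le\frac14\iint\frac{\ip{u}{u'}^2}{\|u\|^2\|u'\|^2}\,dQ(u)\,dQ(u')=\frac1{4d}.
\]
By Chebyshev's inequality, the event $E=\{Q(A_G)>\eps^*(Q)\}$ has probability at most $1/(4d\beta^2)$. By the definition of $\eps^*(Q)$,
\[
\int_{A_G}|\ip{G}{u}|\,dQ(u)\le\tfrac12N_G+\tfrac12N_G\mathbf 1_E .
\]
Take expectations, use $(\E N_G^2)^{1/2}\le\int\|u\|\,dQ$, and divide by $\int\|u\|\,dQ$. This gives
\[
\eta(\eps)\le\frac{\eta(1)}{2}+\frac1{4\beta\sqrt d}=\eta(\eps_\gamma)+\frac1{4\beta\sqrt d}.
\]
On $(0,1/2]$ we have $\eta'\ge\Phi^{-1}(3/4)>2/3$. Hence $\beta^2\le3/(8\sqrt d)$, and $2\beta\le\frac54d^{-1/4}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Avella-Medina and Gonz\'alez-Sanz(2026)]{AG26}
M.~Avella-Medina and A.~Gonz\'alez-Sanz (2026). On the breakdown point of transport-based quantiles. arXiv:2410.16554.

\bibitem[Chen et~al.(2018)]{CGR18}
M.~Chen, C.~Gao and Z.~Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.

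\bibitem[Chen and Tyler(2002)]{CT02}
Z.~Chen and D.~E. Tyler (2002). The influence function and maximum bias of Tukey's median. \emph{Ann. Statist.} 30, 1737--1759.

\bibitem[Chernozhukov et~al.(2017)]{CGHH17}
V.~Chernozhukov, A.~Galichon, M.~Hallin and M.~Henry (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.} 45, 223--256.

\bibitem[Deb et~al.(2021)]{DBS21}
N.~Deb, B.~B. Bhattacharya and B.~Sen (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

\bibitem[Diakonikolas et~al.(2018)]{DKKLMS18}
I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra and A.~Stewart (2018). Robustly learning a Gaussian: getting optimal error, efficiently. In \emph{Proc. SODA}. arXiv:1704.03866.

\bibitem[Ding et~al.(2026)]{DJLX26}
Y.~Ding, Y.~Jiang, R.~Li and L.~Xue (2026). Optimal transport rank regression for robust multivariate-response regression. arXiv:2611.26467.

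\bibitem[D\"umbgen and Tyler(2005)]{DT05}
L.~D\"umbgen and D.~E. Tyler (2005). On the breakdown properties of some multivariate M-functionals. \emph{Scand. J. Statist.} 32, 247--264.

\bibitem[Gangbo and McCann(1996)]{GM96}
W.~Gangbo and R.~J. McCann (1996). The geometry of optimal transportation. \emph{Acta Math.} 177, 113--161.

\bibitem[Gonz\'alez-Sanz and Avella Medina(2026)]{GA26}
A.~Gonz\'alez-Sanz and M.~Avella Medina (2026). Breakdown properties of optimal transport maps: general transportation costs. arXiv:2603.16005.

\bibitem[Gonz\'alez-Sanz et~al.(2026)]{GSWA26}
A.~Gonz\'alez-Sanz, S.~Sheng, B.~Wu and M.~Avella Medina (2026). The influence function of transport-based quantiles. arXiv:2607.19080.

\bibitem[Hallin et~al.(2021)]{HBCM21}
M.~Hallin, E.~del Barrio, J.~Cuesta-Albertos and C.~Matr\'an (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 1139--1165.

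\bibitem[Hallin et~al.(2022)]{HLL22}
M.~Hallin, D.~La Vecchia and H.~Liu (2022). Center-outward R-estimation for semiparametric VARMA models. \emph{J. Amer. Statist. Assoc.} 117, 925--938.

\bibitem[Hodges and Lehmann(1963)]{HL63}
J.~L. Hodges and E.~L. Lehmann (1963). Estimates of location based on rank tests. \emph{Ann. Math. Statist.} 34, 598--611.

\bibitem[Huang and Sen(2023)]{HS23}
Z.~Huang and B.~Sen (2023). Multivariate symmetry: distribution-free testing via optimal transport. arXiv:2305.01839.

\bibitem[Huber(1964)]{H64}
P.~J. Huber (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

\bibitem[Huber and Ronchetti(2009)]{HR09}
P.~J. Huber and E.~M. Ronchetti (2009). \emph{Robust Statistics}, 2nd ed. Wiley.

\bibitem[Jaeckel(1972)]{J72}
L.~A. Jaeckel (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1449--1458.

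\bibitem[Lai et~al.(2016)]{LRV16}
K.~A. Lai, A.~B. Rao and S.~Vempala (2016). Agnostic estimation of mean and covariance. In \emph{Proc. FOCS}, 665--674.

\bibitem[McCann(1997)]{M97}
R.~J. McCann (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128, 153--179.

\bibitem[Paindaveine and Passeggeri(2026)]{PP26}
D.~Paindaveine and R.~Passeggeri (2026). On the robustness of semi-discrete optimal transport. arXiv:2410.19596.

\bibitem[Rockafellar(1970)]{Rock70}
R.~T. Rockafellar (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Ronchetti(2023)]{R23}
E.~Ronchetti (2023). Robustness aspects of optimal transport. In \emph{Research Papers in Statistical Inference for Time Series and Related Models}. Springer.

\bibitem[Samuelson(1947)]{S47}
P.~A. Samuelson (1947). \emph{Foundations of Economic Analysis}. Harvard University Press.

\bibitem[Tyler(1987)]{T87}
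D.~E. Tyler (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 234--251.

\bibitem[Yang and Wang(2024)]{YW24}
X.~Yang and T.~Wang (2024). Multiple-output composite quantile regression through an optimal transport lens. In \emph{Proc. COLT}.

\end{thebibliography}

\end{document}
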